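# The Constant Term in the Min/Max Regret of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

Abstract. We study the worst-case regret $V_{N,\ell}$ of predicting $\ell$ bits with the help of $N$ experts. It is known that $2V_{N,\ell}^2/\ell$ is asymptotic to $\ln N$. We show that it equals $\ln N-\frac12\ln(4\pi\ln N)+\kappa+o(1)$ for a universal constant $\kappa$, uniformly over $\ell\ge(\ln N)^3$, and that $0.816<\kappa<1$. Experts that flip independent coins give Euler's constant $0.577\ldots$ in place of $\kappa$, and the union bound gives 1, so neither of these arguments is tight. As an application, we find the asymptotic size of the gap between adaptive and static experts.

Categories and Subject Descriptors: I.2.6 **[Artificial Intelligence]:** Learning

General Terms: Algorithms, Theory

## 1. Introduction

A basic question about on-line prediction is how much a forecaster must lose by not knowing which adviser to trust. Suppose that on each of $\ell$ days, $N$ experts announce numbers in $[0,1]$. The forecaster then announces a number too, and a bit is revealed. Everyone is charged the distance between their number and the bit. The forecaster's *regret* is its total loss minus that of the best expert. Let $V_{N,\ell}$ be the smallest regret that can be guaranteed when an adversary chooses both the advice and the bits.

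Cesa-Bianchi et al. [1997, Theorem 4.5.2] proved that

$$\lim_{N\to\infty}\lim_{\ell\to\infty}\frac{V_{N,\ell}}{\sqrt{(\ell/2)\ln N}}=1 .$$

They obtained the same limit for *static* experts, whose advice is fixed in advance. To this accuracy, the adversary may as well flip coins. We carry the analysis to the order at which the adversary's skill matters.

THEOREM 1.1. *There is a constant $\kappa$ with $\sqrt{2/3}\le\kappa<1$ such that, as $N\to\infty$, uniformly over $\ell\ge(\ln N)^3$,*

$$V_{N,\ell}=\sqrt{\frac{\ell}{2}\Big(\ln N-\frac12\ln(4\pi\ln N)+\kappa+o(1)\Big)} .$$

For static experts, with $\ell\to\infty$ first, the corresponding constant is Euler's $\gamma$. Thus $N$ adaptive experts are as hard to follow as $e^{\kappa-\gamma}N$ static ones, and this factor lies between 1.27 and 1.53.

Much of the later work concerns the limit $\Gamma_N=\lim_\ell 2V_{N,\ell}/\sqrt\ell$. Drenska and Kohn [2020] characterized it by a nonlinear partial differential equation. Its value is known for $N\le5$; see Calder and Drenska [2026a] for five experts and the history. For $N\ge6$, no fixed rank-based adversary is optimal at every position [Calder and Drenska 2026b].

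For large $N$, the best upper bound we know of in this literature is the exponential-weights bound $\Gamma_N\le\sqrt{2\ln N}$ [Cesa-Bianchi and Lugosi 2006]. The best lower bound, due to Kobzar et al. [2020], improves on independent coins by a factor $1+O(1/N)$. Orabona and Pál [2015] give nonasymptotic bounds for independent coins.

The $\ln\ln N$ term is the easy part of Theorem 1.1. Independent coins give the lower bound with $\gamma$ in place of $\kappa$. The integrated union bound of Lai and Robbins [1976] gives the upper bound with 1 in its place. Our contribution is to show that the constant term converges, and that its limit is strictly between these two values.

Section 2 describes the game and its continuous limit. Section 3 gives an adversary that beats coin flipping. Section 4 shows that $\kappa$ exists and is less than 1. Section 5 returns to finite sequences and completes the proof of Theorem 1.1. Section 6 treats static experts.

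## 2. An Overview of the Game and Its Limit

The *score* of an expert is the number of trials played minus twice its loss. For $x\in\mathbb R^N$, define

$$W_0(x)=\max_i x_i,\qquad W_r(x)=\max_{v\in\{-1,1\}^N}\frac{W_{r-1}(x+v)+W_{r-1}(x-v)}2 .$$

In this notation, Theorem 3.2 and Lemma 3.3 of Cesa-Bianchi et al. [1997] say that $2V_{N,\ell}=W_\ell(0)$. The adversary divides the experts into two sides, and a fair coin decides which side gains.

Call a continuous martingale $X$ in $\mathbb R^N$ *admissible* if its covariation matrix satisfies

$$d\langle X\rangle_t=E_{v\sim\nu_t}[vv^{\top}]\,dt$$

for predictable distributions $\nu_t$ on $\{-1,1\}^N$. Each coordinate of $X$ is then a Brownian motion in the common filtration. Let $u(s,x)$ be the supremum of $E\max_iX_i(s)$ over admissible $X$ with $X(0)=x$.

We use the central limit theorem for sublinear expectations [Peng 2019], together with the representation of its limit as a control problem [Denis et al. 2011; Dolinsky et al. 2012].

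FACT 2.1. *Fix the dimension. If $h\to0$ and $rh^2\to s>0$, then $hW_r(x/h)\to u(s,x)$, locally uniformly in $x$.*

In particular, $\Gamma_N=u(1,0)$. Both $W_r$ and $u$ are nondecreasing in $x$, commute with adding a constant to all coordinates, and do not increase when coordinates are deleted. Scaling gives $u(s,0)=\sqrt s\,\Gamma_N$. Concatenating strategies gives

$$u(S,x)\ge E\,u(S-\tau,X(\tau))\tag{1}$$

for every admissible $X$ started at $x$ and every stopping time $\tau\le S$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For real $N>1$, put $a_N=\Phi^{-1}(1-1/N)$ and $b_N=N\varphi(a_N)$. We use Mills' inequality, $z\le\varphi(z)/\Phi(-z)\le z+1/z$ for $z>0$. We also use the standard consequences of the normal tail expansion

$$\tfrac12a_N^2=\ln N-\tfrac12\ln(4\pi\ln N)+o(1),\quad a_N(b_N-a_N)\to1,\quad a_N(a_{\theta N}-a_N)\to\ln\theta ,\tag{2}$$

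where $\theta>0$ is fixed. Our main object is

$$\kappa_N=a_N(\Gamma_N-a_N)=u(a_N^2,\,-a_N^2\mathbf 1).\tag{3}$$

Finally, let $I(p)=\varphi(\Phi^{-1}(p))$. This function vanishes at 0 and 1, is symmetric about $1/2$, and satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. It is therefore concave and subadditive. Its role in martingale problems goes back to Mertens and Zamir [1977]. The letter $C$ denotes absolute constants.

## 3. A Balancing Strategy for the Adversary

Our adversary gives each expert a weight and forms two sides of nearly equal weight. Balancing of this kind is familiar from coding with feedback [Berlekamp 1968]. We analyze it by the subsolution method of Kobzar et al. [2020], using a potential of the separable form studied by Natarajan et al. [2009].

### 3.1. Splitting the Weights

We use the greedy rule of Graham [1969].

LEMMA 3.1.1. *Let $p$ and $q$ be positive probability vectors with $p_i(q_j-q_i)\le q_i$ for all $i,j$. There is a sign vector $v$ such that $\rho=|v\cdot q|$ is at most $p\cdot q$. If $\max_iq_i\le2/3$, then also $\rho\le1/3$.*

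PROOF. Sort so that $q_1\ge q_2\ge\cdots$, and place each item in turn on the side that is currently lighter. Assume $\rho>0$, and let $j$ be the last item placed on the side that ends up heavier. Then

$$\rho\le q_j-\sum_{i>j}q_i\le q_j-\sum_{i>j}p_i(q_j-q_i)\le p\cdot q .$$

If $j\ge3$, then $\rho\le q_j\le1/3$. If $j\le2$, the heavier side holds a single item, so $\rho=2q_j-1$. □

Put $\delta=1-\sqrt{2/3}$, and define

$$H(p)=I(p)-pI'(p),\qquad f(p)=I(p)-\delta(1-p)H(p),\qquad w(p)=-1/f''(p).$$

LEMMA 3.1.2. *The function $f$ is strictly concave, and $(1-\delta)I\le f\le I$. For every positive probability vector $p$ of length at least 2, there is a sign vector $v$ such that*

$$\sum_if(p_i)\le\bar w\,\big(1-(v\cdot q)^2\big),\qquad\text{where }\bar w=\sum_iw(p_i),\quad q_i=w(p_i)/\bar w .$$

PROOF. Let $g=(1-p)H/I$. Concavity gives $-I/(1-p)\le I'\le I/p$, so $0\le g\le1$. From $H'=p/I$ and $H''=H/I^2$ we get

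$$f=(1-\delta g)I,\qquad w=\frac{I}{1+\delta g-2\delta p}>0.$$

This proves the first two claims. By the arithmetic–geometric mean inequality,

$$f/w=(1-\delta g)(1+\delta g-2\delta p)\le(1-\delta p)^2\le1-p/3 .\tag{4}$$

The last step holds by convexity, since it is an equality at $p=0$ and $p=1$.

We check the hypotheses of Lemma 3.1.1. Any two values of $w/I$ differ by a factor of at most $(1+\delta)/(1-2\delta)<2$. Let $i\ne j$, so that $p_i+p_j\le1$.

- If $p_i\ge p_j$, then $I(p_i)\ge I(p_j)$, so $q_i/q_j\ge1/2$.
- If $p_i<p_j$, then $p_i\le\min(p_j,1-p_j)\le1/2$. Concavity gives $I(p_i)\ge2p_iI(p_j)$, so $q_i/q_j\ge p_i$.

In both cases $q_i/q_j\ge p_i/(1+p_i)$, as required. Also, $I(p_j)=I(1-p_j)\le\sum_{i\ne j}I(p_i)$, so $q_j\le2/3$.

Lemma 3.1.1 now gives $(v\cdot q)^2\le(p\cdot q)/3$. By (4), $\sum_if(p_i)\le\bar w\,(1-(p\cdot q)/3)$. □

### 3.2. The Performance of the Strategy

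THEOREM 3.2.1. *For $N\ge2$, with the maximum taken over probability vectors,*

$$u(s,x)\ge\Psi(s,x):=\max_p\Big(p\cdot x+\sqrt s\sum_if(p_i)\Big).$$

PROOF. Let $s>0$. Since $f'(0+)=\infty$, the maximizer is positive. It is determined by the condition that $x_i+\sqrt s f'(p_i)$ does not depend on $i$. Hence $\Psi$ is smooth and $\nabla\Psi=p$.

Differentiating this condition in the direction of a sign vector $v$ gives $\dot p_i=w(p_i)(v_i-v\cdot q)/\sqrt s$. Therefore

$$v^{\top}\nabla^2\Psi\,v=\frac{\bar w\,(1-(v\cdot q)^2)}{\sqrt s},\qquad\partial_s\Psi=\frac{\sum_if(p_i)}{2\sqrt s}.$$

By Lemma 3.1.2, $\partial_s\Psi\le\frac12\max_vv^{\top}\nabla^2\Psi\,v$.

Fix a horizon $S$ and $\epsilon>0$. Let $\nu(v)$ be the distribution proportional to $\exp(v^{\top}\nabla^2\Psi\,v/\epsilon)$, evaluated at $(S-t,X(t))$. Let $dX=\sum_v\sqrt{\nu(v)}\,v\,dB_v$, with independent Brownian motions $B_v$. The coefficients are bounded and smooth for $t<S$, so this defines an admissible process.

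The $\nu$-average of $v^{\top}\nabla^2\Psi\,v$ is within $\epsilon N$ of its maximum. Itô's formula gives $E\max_iX_i(S)\ge\Psi(S,x)-\epsilon NS$. Let $\epsilon\to0$. □

COROLLARY 3.2.2. *For every $N\ge2$,*

$$b_N-\delta(1-1/N)(b_N-a_N)\le\Gamma_N\le b_N .$$

*Hence $\sqrt{2/3}\le\liminf\kappa_N\le\limsup\kappa_N\le1$.*

PROOF. For the lower bound, take $p$ uniform and note that $NH(1/N)=b_N-a_N$. The upper bound is that of Lai and Robbins: take expectations in $\max_iX_i\le a_N+\sum_i(X_i-a_N)_+$. Then apply (2). □

For example, $2.60\le\Gamma_{100}\le2.67$. The earlier bounds quoted in the introduction give 2.52 and 3.04. We also need a crude bound for more general positions.

COROLLARY 3.2.3. *Let $s\ge5$. Suppose a set $J$ of experts has $x_i\le-0.9s$ for all $i\in J$, and $\sum_{i\in J}\Phi(x_i/\sqrt s)\ge1/2$. Then $u(s,x)\ge-2$.*

PROOF. Let $p$ be supported on $J$ and proportional there to $\Phi(x_i/\sqrt s)$. By Mills' inequality, the logarithmic derivative of $\Phi(\cdot/\sqrt s)$ is at least $1/2$ on $[x_i,x_i+2]$. Hence

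$$p_i\le2\Phi(x_i/\sqrt s)\le\Phi((x_i+2)/\sqrt s).$$

Since $f(p)\ge I(p)-H(p)=-p\,\Phi^{-1}(p)$, we get $\sqrt sf(p_i)\ge-p_i(x_i+2)$. Apply Theorem 3.2.1. □

## 4. The Constant $\kappa$

### 4.1. The Mass of an Expert

Fix a horizon $S$, and write $s=S-t$ for the time remaining. The *mass* of expert $i$ is $P_i=\Phi(X_i/\sqrt s)$. This is the conditional probability that its final score is positive. It satisfies

$$dP_i=\lambda_iP_i\,dX_i,\qquad\lambda_i=\frac{I(P_i)}{\sqrt s\,P_i}.\tag{5}$$

Given $0<\epsilon\le1/20$ and $s_0\ge10$, say that expert $i$ *strays* at the first time with $s\ge s_0$ and $|X_i+s|\ge\epsilon s$. As long as $s\ge s_0$ and the expert has not strayed, Mills' inequality gives $3/4\le\lambda_i\le3/2$.

LEMMA 4.1.1. *For each $\epsilon$ one can choose $s_0$ so that, whenever $S\ge s_0$ and $|X_i(0)+S|\le\epsilon S/2$,*

$$\Pr(i\text{ strays and }X_i(S)>0)\le\epsilon^2P_i(0).$$

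PROOF. Condition on $X_i(S)=y>0$. As a function of $s$, the path has the law of

$$y+(s/S)(X_i(0)-y)+B(s)-(s/S)B(S),$$

where $B$ is a Brownian motion. For $s\ge s_0$, this gives

$$|X_i/s+1|\le\epsilon/2+y/s_0+2\sup_{s'\ge s_0}|B(s')|/s' .$$

The density of $y$, given $y>0$, is proportional to $\exp(yX_i(0)/S-y^2/(2S))$, so its mean is at most 2. The last two terms therefore tend to 0 in probability as $s_0\to\infty$, uniformly in $S$ and $X_i(0)$. □

By optional stopping, the probability in the lemma is also the expected mass that expert $i$ carries when it strays.

### 4.2. Existence of the Limit

We show that an adversary with very many experts can imitate an adversary with fewer. At almost no cost, it can reach a position in which $M$ experts have mass about $1/M$ each. That is essentially the opening position of the game with $M$ experts. One attempt at this has only a small chance of success, but it costs far less than that chance. The adversary can therefore try many values of $M$ in turn.

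It is convenient to modify the masses. Let $Q_i=P_i$ until expert $i$ strays or $s$ falls to $s_0$. From then on let $dQ_i=Q_i\,dX_i$, and allow the process to run forever. Thus $dQ_i=\lambda_iQ_i\,dX_i$ with $3/4\le\lambda_i\le3/2$ at all times. Write $Z=\sum_iQ_i$. Experts are *tied* if their paths have been identical so far.

LEMMA 4.2.1. *Let $0<\eta\le1/100$, and let $\mathcal M$ be an infinite set of positive integers. There are $M^*$ and $c>0$ with the following property. Suppose the experts start in tied groups of size $M^*$, each of total mass at most $c$, and $|Z(0)-1|\le\eta/2$. Then there are an admissible $X$ and a stopping time $\tau$ such that, with probability at least $1-2\eta$, $\tau$ is finite and*

(a) *$|Z-1|\le\eta$ and $\max_iQ_i\le\eta$ throughout $[0,\tau]$;*

(b) *for some $M\in\mathcal M$, at least $M$ experts have $Q_i(\tau)\ge(1-12\eta)/M$.*

PROOF. See Appendix A. □

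Define $\kappa=\limsup\kappa_N$.

LEMMA 4.2.2. *For each $0<\epsilon\le1/20$ there are $M^*$, $S^*$ and $\eta>0$ with the following property. Let $S\ge S^*$. Let $x$, of any dimension, consist of groups of $M^*$ equal coordinates, and suppose that*

$$|x_i+S|\le\epsilon S/2\ \text{ for all }i,\qquad\Big|\sum_i\Phi(x_i/\sqrt S)-1\Big|\le\eta/2 .$$

*Then $u(S,x)\ge\kappa-C\epsilon$.*

PROOF. Take $s_0$ from Lemma 4.1.1, and choose $\eta<\min(\epsilon/12,\Phi(-2\sqrt{s_0}))$. Let $\mathcal M$ consist of the numbers $\lceil G/(1-2\epsilon)\rceil$, where $G$ ranges over the sufficiently large integers with $\kappa_G\ge\kappa-\epsilon$. Take $M^*$ and $c$ from Lemma 4.2.1. For large $S$, each group has mass at most $M^*\Phi(-\sqrt S/2)\le c$, so that lemma provides $X$ and $\tau$.

Let $R$ be the total $Q$-mass of the experts that have strayed. It is a nonnegative submartingale with mean at most $2\epsilon^2$. Hence it stays below $\epsilon$ with probability at least $1-2\epsilon$.

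Let $\tau'$ be the minimum of $\tau$ and the first time at which $R\ge\epsilon$, $|Z-1|\ge2\eta$, or $s=s_0$. At time $\tau'$, consider the experts that did not stray strictly earlier. By continuity, they have $Q_i=P_i$, scores at most $-0.9s$, and total mass at least $1-2\eta-\epsilon$. Corollary 3.2.3 shows that $u(s,X(\tau'))\ge-2$ in all cases.

With probability at least $1-3\epsilon$, (a) and (b) hold and $R$ stays below $\epsilon$. On this event $\tau'=\tau$, because at $s=s_0$ an expert that has not strayed would have mass greater than $\eta$.

At most $2\epsilon M$ of the $M$ experts in (b) have strayed. So, for the corresponding $G$, there are $G$ experts that have not strayed and have

$$P_i\ge(1-\epsilon)/M\ge(1-4\epsilon)/G .$$

Their scores are at least $-\sqrt s\,a_{G/(1-4\epsilon)}$. One of them has mass at most $2/G$, which forces $(1+\epsilon)\sqrt s\ge a_{G/2}$. Keeping only these $G$ experts and using (2), we obtain

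$$u(s,X(\tau))\ge\sqrt s\,\big(\Gamma_G-a_{G/(1-4\epsilon)}\big)\ge\frac{a_{G/2}}{(1+\epsilon)a_G}\big(\kappa_G+\ln(1-4\epsilon)-\epsilon\big)\ge\kappa-C\epsilon .$$

Here we used that $G$ is large and that the last bracket is positive, since $\kappa\ge\sqrt{2/3}$. Now apply (1) at $\tau'$. □

THEOREM 4.2.3. *The sequence $\kappa_N$ converges to $\kappa$.*

PROOF. At the position in (3), every expert has mass $1/N$. Delete fewer than $M^*$ experts so that the number remaining is divisible by $M^*$. For all large $N$, Lemma 4.2.2 applies and gives $\kappa_N\ge\kappa-C\epsilon$. □

### 4.3. A Strict Upper Bound

THEOREM 4.3.1. $\kappa<1$.

PROOF. See Appendix B. □

The idea is that attaining the union bound requires the total mass to stay constant, and hence the two sides to balance exactly. Near the end of the game, the three leading experts make this impossible.

## 5. Sequences of a Given Length

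PROOF OF THEOREM 1.1. The bounds on $\kappa$ are Corollary 3.2.2 and Theorem 4.3.1. Let $N\to\infty$ with any $\ell=\ell(N)\ge(\ln N)^3$, and put $h=a_N/\sqrt\ell$. By (2), it suffices to prove that

$$hW_\ell(0)-a_N^2\to\kappa .$$

*Upper bound.* Let $T_1,T_2,\dots$ be the successive times at which a Brownian motion $B$ has moved by $\pm1$. Use these moves as the coin flips for an optimal discrete adversary. Let $dX=v\,dB$, where $v$ is that adversary's current sign vector, kept constant after $T_\ell$. Then $X$ is admissible and $W_\ell(0)=E\max_iX_i(T_\ell)$.

The increments of $T_k$ are i.i.d., with mean 1 and an exponential moment. So $T=\ell+C\sqrt{\ell\ln\ell}$ satisfies $\Pr(T_\ell>T)\le1/\ell$. The process $\max_iX_i$ is a submartingale, bounded by $\ell$ in absolute value up to $T_\ell$. Hence $W_\ell(0)\le\sqrt T\,\Gamma_N+2$, and

$$hW_\ell(0)-a_N^2\le\kappa_N+O\big(a_N^2\sqrt{(\ln\ell)/\ell}\,\big)=\kappa+o(1).$$

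*Lower bound.* Fix $\epsilon$, take $M^*,S^*,\eta$ from Lemma 4.2.2, and fix a large $S\ge S^*$. Let $r=\lfloor S/h^2\rfloor$. Form $\lfloor N/M^*\rfloor$ tied groups and discard the other experts. Give the groups independent random signs in the first $\ell-r$ trials.

Let $x$ be the resulting score vector, multiplied by $h$ and shifted by $-a_N^2$. Write $x_j$ for its value on group $j$. Then

$$hW_\ell(0)-a_N^2\ge E\,hW_r(x/h).\tag{6}$$

We use Cramér's theorem for fair coins [Petrov 1975, Chap. VIII]. It says that a sum of $m$ random signs exceeds $z\sqrt m$ with probability $(1+o(1))\Phi(-z)$, uniformly for $0\le z=o(m^{1/4})$. Since $a_N=O(\ell^{1/6})$, it gives $N\Pr(x_j>y)\to e^{-y-S/2}$ for each fixed $y$.

The group scores in $A=\{y:|y+S|\le\epsilon S/2\}$ therefore converge to a Poisson process of intensity $e^{-y-S/2}/M^*$, as in the particle system of Brown and Resnick [1977]. In this limit, the total mass of the experts in $A$ has mean

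$$\int_A\Phi(y/\sqrt S)\,e^{-y-S/2}\,dy$$

and variance at most $M^*\Phi(-\sqrt S/2)$. The integrand is the density of the sum of independent $\mathcal N(-S,S)$ and standard exponential variables. So the mean tends to 1 as $S\to\infty$.

Let $\mathcal G$ be the event that $A$ contains at most $K$ groups and that their total mass is within $\eta/2$ of 1. By Chebyshev's inequality, $\Pr(\mathcal G^c)\le e^{-S/10}$ if first $S$, then $K$, and then $N$ are large. On $\mathcal G$, delete the experts outside $A$. The dimension is now bounded, so Fact 2.1 and Lemma 4.2.2 give $hW_r(x/h)\ge\kappa-C\epsilon-o(1)$.

Off $\mathcal G$, we use $hW_r(x/h)\ge\max_jx_j$. For large $N$ and $0\le y\le a_N^2/2$, Cramér's theorem gives $N\Pr(x_j>-y)\ge e^{y/2-S}$. Hence

$$\Pr(\max_jx_j\le-y)\le\exp\big(-e^{y/2-S}/(2M^*)\big).$$

Values below $-a_N^2/2$ contribute $o(1)$ to the second moment. This follows from the Cauchy–Schwarz inequality, since $\max_jx_j\ge x_1$ and $Ex_1^4=O(a_N^8)$. Thus the negative part of $\max_jx_j$ has second moment $O(S^2)$, and $\mathcal G^c$ contributes at least $-O(Se^{-S/20})$ to (6). Let $N\to\infty$, then $S\to\infty$, then $\epsilon\to0$. □

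## 6. Comparison with Static Experts

Let $V^{(static)}_{N,\ell}$ be the value of the game with static experts. Let $\mu_N$ be the expected maximum of $N$ independent standard normal variables. Classical extreme value theory gives $\mu_N=a_N+(\gamma+o(1))/a_N$.

In this section only, we use a theorem from a recent preprint of Mulgund [2026, Corollary 2.7]: *every centered Gaussian vector in $\mathbb R^N$ with unit variances has expected maximum at most $\sqrt{N/(N-1)}\,\mu_N$.*

COROLLARY 6.1. *As $\ell\to\infty$ and then $N\to\infty$,*

$$V_{N,\ell}-V^{(static)}_{N,\ell}=(\kappa-\gamma+o(1))\sqrt{\frac{\ell}{8\ln N}},\qquad\text{where }\kappa-\gamma>0.239 .$$

PROOF. By Theorem 3.1.2 of Cesa-Bianchi et al. [1997], $2V^{(static)}_{N,\ell}$ is the maximum over sign matrices $(z_{it})$ of $E\max_i\sum_tz_{it}\xi_t$, where the $\xi_t$ are independent random signs. For fixed $N$, Lindeberg's central limit theorem lets us replace the $\xi_t$ by standard normal variables. The error is $o(\sqrt\ell)$, uniformly over the matrices.

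Mulgund's theorem now gives an upper bound, and a random matrix gives a lower bound:

$$\mu_N-o(1)\le2V^{(static)}_{N,\ell}/\sqrt\ell\le\sqrt{N/(N-1)}\,\mu_N+o(1).$$

Compare this with $\Gamma_N=a_N+(\kappa+o(1))/a_N$. □

## 7. Conclusions

We have expressed the min/max regret, up to an additive $o(\sqrt{\ell/\ln N})$, in terms of one universal constant. By Drenska and Kohn [2020], $\Gamma_N/2$ is also the limiting normalized value of the game in which the learner follows one expert per trial. The same expansion therefore holds for that game when $\ell\to\infty$ first.

Several questions remain. We have no closed form for $\kappa$, and our proof of $\kappa<1$ gives no useful numerical gap. The constant is attained by the min/max predictor, which is expensive to compute. Can an efficient predictor attain it? Finally, what replaces $\kappa$ when $\ell$ is proportional to $\ln N$?

## Appendix A. Proof of Lemma 4.2.1

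Choose $t_0\in(0,1]$ with $e^{9t_0/4}-1\le\eta^4/16$. Let $\alpha>0$ be half the probability that a Brownian motion exceeds $2\ln(1/\eta)+1$ at time $t_0$. Small numbers $c$ and $\beta$ will be fixed at the end. Put

$$n=\Big\lceil\frac{\ln(1/\eta)}{2c\alpha}\Big\rceil,\qquad T=16\ln(2/c).$$

Choose integers $M_0\ge2/\eta$ and $M_1,\dots,M_n=M^*$ so that, for each $k\ge1$:

- $M_{k-1}$ divides $M_k$, and $M_{k-1}/M_k\le\beta$;
- the interval $[(1-5\eta)M_k,(1-4\eta)M_k]$ contains an element of $\mathcal M$.

To do so, take a large $M\in\mathcal M$ and round $M/(1-4\eta)$ up to a multiple of $M_{k-1}$. Divide the groups into nested *$k$-blocks* of $M_k$ experts.

The adversary runs stages $k=n,n-1,\dots,1$ until one succeeds, and $\tau$ is the time of success. Each $k$-block is tied when stage $k$ starts, and each $(k-1)$-block stays tied throughout that stage. The adversary *aborts* if $|Z-1|$ reaches $\eta$, or if stage $k$ starts with a $k$-block of mass greater than $c$. Since $Q_i\le Z/M_0$, (a) holds until an abort. After the procedure ends, $X$ continues in any admissible way.

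Each stage has three phases. The coefficients below are locally Lipschitz between the finitely many times at which a phase changes, an expert strays, or $s=s_0$. The equations therefore have strong solutions. In the estimates, all processes are stopped at an abort.

*Phase 1.* Each $k$-block $b$ moves as one expert. Let $m_b$ be its mass, and put

$$\sigma_b=\lambda_bm_b,\qquad\Lambda=\sum_b\sigma_b^3\Big/\sum_b\sigma_b .$$

Apply Lemma 3.1.1 with $p=q$ proportional to $\sigma$. Since $(\sum q_b^2)^2\le\sum q_b^3$, some sign vector satisfies $(v\cdot\sigma)^2\le\Lambda$. Let $\omega_v$ be proportional to $(2\Lambda-(v\cdot\sigma)^2)_+$, with $\sum_v\omega_v^2=1$. Move the blocks by $dX=\sum_v\omega_vv\,dB_v$. Then

$$d\langle Z\rangle\le2\Lambda\,dt\le C\sum_bm_b^3\,dt .$$

The phase ends when some block has mass $c$. Call one such block the *champion*.

The process $\sum m_b^3$ stays below $2c^2$ and has drift $3\sum\lambda_b^2m_b^3\ge\sum m_b^3$. So $E\int\sum m_b^3\,dt\le2c^2$. The integrand is bounded away from zero for a given number of blocks, so the phase is almost surely finite. It adds at most $Cc^2$ to $E\langle Z\rangle$.

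In the other two phases, the $(k-1)$-blocks $j$ move by

$$dX_j=\theta_j\,dB+\sqrt{1-\theta_j^2}\,dB_j,\qquad\text{where }\sum_j\theta_j\lambda_jm_j=0 .\tag{7}$$

The Brownian motions are independent and are drawn afresh in each phase. This motion is admissible, because its covariance is that of independent block signs with means $\theta_j$. Let $\mu$ be the champion's mass, and measure time from the start of the phase.

*Phase 2.* Put $\theta_j=1$ on the champion, which therefore stays tied. On the other blocks, use the common negative value required by (7). While $\mu\le1/4$, this value is less than $0.7$ in magnitude. The phase ends when $\mu=1/4$. If neither this nor an abort has occurred by time $T$, the stage fails.

Since $\lambda\ge3/4$, the process $e^{t/16}\sqrt\mu$ is a supermartingale. Hence $E[\mu;\text{failure}]\le e^{-T/16}=c/2$. But $E\mu=c$ and $\mu\le1/4$. So the phase does not fail with probability at least $2c$.

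*Phase 3.* For time $t_0$, put $\theta_j=(\chi_j-\mu/Z)/(2\lambda_j)$, where $\chi_j$ is 1 on the champion and 0 elsewhere. Then (7) holds, $|\theta_j|\le2/3$, and

$$m_j=m_j(0)\,F_{\chi_j}Y_j .$$

Here $F_\chi$ is the stochastic exponential of $\int\frac12(\chi-\mu/Z)\,dB$, and $Y_j$ is that of $\int\lambda_j\sqrt{1-\theta_j^2}\,dB_j$.

The $B_j$ remain Brownian motions when the whole path of $B$ is revealed in advance. So at the end of the phase,

$$E[(Y_j-1)^2\mid B]\le e^{9t_0/4}-1\le\eta^4/16 .$$

By Markov's inequality, applied conditionally on $B$, with probability at least $\alpha$ we have both

$$B(t_0)\ge2\ln(1/\eta)+1\qquad\text{and}\qquad\sum_jm_j(0)|Y_j-1|\le\eta^2 .$$

Suppose these hold and there is no abort. Then $\ln(F_1/F_0)\ge B(t_0)/2-t_0/8$, so $F_0\le\eta F_1$. It follows that

$$1-\eta\le Z\le F_1(1/4+\eta^2+\eta),$$

and therefore $F_1/4\ge1-6\eta$.

The champion's experts began the phase with mass $1/(4M_k)$ each. All but a fraction $4\eta$ of them have $Y_j\ge1-\eta$. Thus at least $(1-4\eta)M_k$ experts end with mass at least $(1-7\eta)/M_k$. By the choice of $M_k$, this implies (b). The stage succeeds if (b) holds at the end of this phase, and fails otherwise.

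*Choice of parameters.* Given the past, each stage ends in success or an abort with probability at least $2c\alpha$. So all $n$ stages fail with probability at most $\eta$.

It remains to bound the probability of an abort. At the start of Phase 2, $\sum_jm_j^2\le2\beta$. This sum has drift at most $3\sum_jm_j^2$, and Phases 2 and 3 together last at most $T+1$. Its expectation at any stopping time in these phases is therefore at most $\beta'=2\beta e^{3(T+1)}$.

Consequently, the next stage aborts at its start with probability at most $\beta'/c^2$. By (7), the two phases add at most $3(T+1)\beta'$ to $E\langle Z\rangle$. Doob's inequality bounds the total probability of an abort by

$$\frac{n\beta'}{c^2}+\frac{4n\big(Cc^2+3(T+1)\beta'\big)}{\eta^2}.$$

Since $nc^2\to0$ as $c\to0$, we can choose first $c$ and then $\beta$ to make this at most $\eta$. □

## Appendix B. Proof of Theorem 4.3.1

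Suppose $\kappa=1$. For each $N$, let $S=a_N^2$, and choose an admissible $X$ started at $-S\mathbf 1$ so that $E\max_iX_i(S)\to1$. Here we write $Z=\sum_iP_i$ and $w_i=I(P_i)=\varphi(X_i/\sqrt s)$.

For $0\le s\le1$ and large $N$, the expected number of scores in $dx$ is at most

$$N\varphi(a_N)(S-s)^{-1/2}e^{-x}\,dx\le2e^{-x}\,dx .\tag{8}$$

*Step 1: the sides must balance.* We have $E\sum_iX_i(S)_+=a_N(b_N-a_N)\to1$. So the nonnegative variable

$$D=\sum_iX_i(S)_+-\max_iX_i(S)$$

has mean tending to 0.

The variable $Z(S)$ counts the positive final scores and has mean 1. If it is 0, then for each $y>0$ either $D\ge y$ or some score lies in $[-y,0]$. By (8), $\Pr(Z(S)=0)\to0$. Hence $E|Z(S)-1|=2\Pr(Z(S)=0)\to0$.

By Doob's inequality, $\sup_t|Z-1|\to0$ in probability. Since $Z$ is a continuous martingale, $\langle Z\rangle_S\to0$ in probability as well. By (5),

$$d\langle Z\rangle=s^{-1}E_{v\sim\nu_t}(v\cdot w)^2\,dt .$$

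Fix $\sigma\in(0,1/2]$. Draw $s$ uniformly from $[\sigma,2\sigma]$, and then draw $v$ from $\nu_{S-s}$. At this sampled time,

$$v\cdot w\to0\quad\text{in probability as }N\to\infty .\tag{9}$$

*Step 2: a typical position.* Put $d=\sigma^{2/3}$. We claim that there are constants $R\ge1$, $K$ and $\theta>0$ with the following property. For every small enough $\sigma$ and all large $N$, the scores $x$ at the sampled time satisfy the three conditions below with probability at least $1/2$.

(i) At least three scores are at least $-R$.

(ii) No score lies in $[-\theta,\theta]$, and $\sum_{x_i<0}e^{2x_i}\le K$.

(iii) Any two experts with opposite signs and scores at least $-R-1$ are more than $d$ apart.

For (i), apply Lemma 4.1.1 with $\epsilon=1/20$. At $s=s_0$, the experts that have strayed have expected mass at most $1/400$. So with probability at least $0.98$, the others have mass at least $1/2$. Each of them has mass less than $1/4$ and score at least $-2s_0$, so there are at least three. Three such experts continue as Brownian motions. For large $R$, they stay above $-R$ until the end with probability at least $0.98$.

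Condition (ii) holds with probability at least $0.9$ for suitable $\theta$ and $K$, by (8) and Markov's inequality.

For (iii), let $J$ be the set of experts with score at least $-R-2$ when the time remaining is $2\sigma$. By (8), $E|J|\le2e^{R+2}$. The expected number of experts outside $J$ with score at least $-R-1$ at the sampled time is at most

$$\int_{-\infty}^{-R-2}2e^{-x}\,\Phi\big((x+R+1)/\sqrt\sigma\big)\,dx ,$$

which tends to 0 with $\sigma$.

Now condition on the history up to the time at which $J$ is determined. For $j,k\in J$, let $Y=X_j-X_k$, so that $d\langle Y\rangle=4\nu_t(v_j\ne v_k)\,dt$. Apply the Itô–Tanaka formula to a function $\psi$ with $\psi''=\mathbf 1_{[-d,d]}$ and $|\psi'|\le d$. Over the sampling interval, it gives

$$E\int\mathbf 1\{|Y|\le d\}\,d\langle Y\rangle\le2d\,E|\Delta Y|\le4d\sqrt\sigma .$$

So this pair violates (iii) with probability at most $d/\sqrt\sigma=\sigma^{1/6}$. Since $|J|$ is bounded in probability, a union bound proves the claim.

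*Step 3: a typical position cannot be balanced.* Fix $\sigma$ sufficiently small in terms of $R$, $K$ and $\theta$. Assume (i)–(iii) and $|Z-1|\le\zeta$, where $\zeta\le1/8$. Sort the scores in decreasing order.

By (ii), the experts with negative scores have total mass at most

$$\sum_{x_i<0}e^{-x_i^2/(4\sigma)}\le Ke^{-\theta(\theta/(4\sigma)-2)}\le1/8 ,$$

and each expert with a positive score has mass at least $7/8$. Hence exactly one score is positive, and $-R\le x_3\le x_2\le-\theta$.

Let $k\in\{2,3\}$. If $j>k$ and $v_j\ne v_k$, then $x_k-x_j\ge d$ by (iii). Also $w_j/w_k\le e^{-\theta(x_k-x_j)/(2\sigma)}$. Using (ii), we get

$$\sum_{j>k,\ v_j\ne v_k}w_j\le Ke^{2R}e^{-d(\theta/(2\sigma)-2)}\,w_k\le\sigma^2w_k .\tag{10}$$

Let $p=\sum_{j\ge2}P_j\le1/8$. Symmetry and subadditivity of $I$ give $|w_1-I(p)|\le I(\zeta)$. We may assume $v_2=1$. Put $A=\sum_{j\ge2}v_jw_j$.

If $v_3=-1$, then (10) for $k=2$ and $k=3$ gives

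$$0\le A\le w_2-(1-\sigma^2)w_3\le I(p)-w_3/2 .$$

If $v_3=1$, then (10) gives $A\ge\sum_{j\ge2}w_j-2\sigma^2w_3$. By subadditivity and $I''=-1/I$,

$$\sum_{j\ge2}w_j-I(p)\ge I(P_2)+I(P_3)-I(P_2+P_3)=\int_0^{P_2}\!\!\int_0^{P_3}\frac{da\,db}{I(a+b)}\ge\frac{P_3^2}{2w_3}.$$

Mills' inequality gives $P_3\ge w_3\sqrt\sigma/(2R)$. So in this case $A\ge I(p)+\sigma w_3/(16R^2)$.

In both cases, since $w_3\ge\varphi(R/\sqrt\sigma)$,

$$|v\cdot w|\ge|A-w_1|\ge\frac{\sigma\,\varphi(R/\sqrt\sigma)}{16R^2}-I(\zeta).$$

For small $\zeta$, the right-hand side is a positive constant independent of $N$. By Steps 1 and 2, the inequality holds with probability at least $1/2-o(1)$. This contradicts (9). □
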